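# Testing Monotone Distributions on the Matrix Cube and Other Order Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The real cube $[0,1]^n$ is the set of points between $0$ and $(1,\dots,1)$ in the order defined by the positive orthant. Adamaszek, Czumaj and Sohler (SODA'2010) showed that $\mathcal O(n/\varepsilon^2)$ samples suffice to test whether a monotone distribution on it is uniform. We ask what happens when the orthant is replaced by another convex cone.

Uniformity remains testable for every cone, but the exponent of $n$ changes. On every $n$-dimensional order interval, $\mathcal O(n^2/\varepsilon^2)$ samples suffice, and some intervals require $\Omega(n^2/(\varepsilon^2\log^2 n))$. Our main result concerns the *matrix cube*, the set of symmetric $d\times d$ matrices between $0$ and $I$ in the semidefinite order. Its sample complexity is $\Theta(d/\varepsilon^2)=\Theta(\sqrt n/\varepsilon^2)$, and an optimal tester reads only the eigenvalues of the samples. Up to logarithmic factors, every exponent between $\frac12$ and $2$ occurs for some cone.

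## 1 Introduction.

No finite number of samples can distinguish the uniform distribution on a continuous domain from all distributions far from it in total variation. A promise of monotonicity changes this. Rubinfeld and Servedio [17] proved that testing uniformity of a monotone distribution on $\{0,1\}^n$ takes $\widetilde{\mathcal O}(n/\varepsilon^2)$ samples, and that $\Omega(n/\log^2 n)$ are necessary. Adamaszek, Czumaj and Sohler [1] obtained $\mathcal O(n/\varepsilon^2)$ on $[0,1]^n$, and transferred the lower bound to that domain. Their tester rests on the inequality

$$\mathbf E|f-\mathbf Ef|\;\le\;4\,\mathbf E\Big[f(x)\Big(\sum_i x_i-\frac n2\Big)\Big]\qquad\text{for monotone } f:[0,1]^n\to\mathbb R. \tag{1.1}$$

Later work treats unknown orientations of the coordinates [14], conditional samples [9], and convex truncations of a Gaussian [10]. In all these results the reference measure is a product measure. General finite posets have been studied for the different problem of testing monotonicity itself [2, 4].

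The proof of (1.1) compares diagonals of boxes with their edges, so it needs coordinates. The testing problem needs only an order, a bottom element and a top element. We study it for orders defined by arbitrary convex cones. We know of no earlier bound in this setting, even for the semidefinite order.

### 1.1 Cones, order intervals and $\varepsilon$-farness.

Let $\mathcal C\subset\mathbb R^n$ be a closed convex cone that has nonempty interior and contains no line. Write $x\preceq y$ if $y-x\in\mathcal C$.

**Definition 1.** *An* order interval *is a set $K=\{x:0\preceq x\preceq e\}$, where $e$ is an interior point of $\mathcal C$, or a translate of such a set. A function $f$ on $K$ is* monotone *if $x\preceq y$ implies $f(x)\le f(y)$.*

Expectations and densities on $K$ refer to the uniform probability measure.

**Definition 2.** *A distribution on $K$ with density $f$ is* monotone *if $f$ is monotone. It is* $\varepsilon$-far from uniform *if $\frac12\mathbf E|f-1|\ge\varepsilon$.*

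**Definition 3.** *The* sample complexity *$q(K,\varepsilon)$ is the least number of independent samples with which one can accept the uniform distribution, and reject every monotone distribution $\varepsilon$-far from it, each with probability at least $\frac23$.*

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$.

### 1.2 Monotonicity alone does not give a bound.

The domain has to fit the order. Consider the strip $|x_1+x_2|\le1$, $|x_1-x_2|\le2k^2$ in the plane, ordered coordinatewise. Cut the range of $x_1-x_2$ into $k$ intervals of length $4k$. On each of them let $\tau$ be one period of a triangular wave of amplitude $1$ vanishing at the endpoints, multiplied by an independent random sign. Then
$$g=\tfrac12\big(\tau(x_1-x_2)+(x_1+x_2)/k\big)$$
is monotone, and the density $1+g$ is $\frac18$-far from uniform. For two independent choices, $\mathbf E[gg']=\frac1{12}(k^{-2}+\bar\xi)$, where $\bar\xi$ is an average of $k$ independent signs. Lemma 2.2 below shows that $\Omega(\sqrt k)$ samples are needed. Thus on general convex bodies there is no bound in terms of $n$ and $\varepsilon$.

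### 1.3 Testing on an arbitrary order interval.

On order intervals such a bound exists: $q(K,\varepsilon)=\mathcal O(n^2/\varepsilon^2)$ for every cone (Theorem 2.1). The tester keeps one bit per sample, which says whether the sample is closer to $e$ or to $0$ in the norm defined by the order.

The linear bound of [1] does not extend. For the cone over a cube we prove a lower bound of $\Omega(n^2/(\varepsilon^2\log^2n))$ (Theorem 2.2).

### 1.4 Main contribution: Testing uniformity on the matrix cube.

The *matrix cube*
$$\mathcal M_d=\{X\in\mathbb R^{d\times d}:X=X^{\mathsf T},\ 0\preceq X\preceq I\}$$
is the order interval of the positive semidefinite cone. It has dimension $n=d(d+1)/2$, and its diagonal matrices form the cube $[0,1]^d$. Theorem 2.1 gives a tester with $\mathcal O(d^4/\varepsilon^2)$ samples, and analogy with [1] suggests $d^2/\varepsilon^2$. We prove (Theorems 3.2 and 3.3) that

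$$q(\mathcal M_d,\varepsilon)=\Theta(d/\varepsilon^2)\qquad\text{for all } d\ge1,\ 0<\varepsilon\le\tfrac12 .$$

So the whole matrix cube can be tested with the number of samples that [1] uses for its diagonal.

The direct analogue of the statistic in (1.1) is the trace, but its mean moves too little. The uniform distribution on $\{I/n\preceq X\preceq I\}$ is monotone and $\frac12$-far from uniform. It shifts the mean trace by only $1/(d+1)$, while the trace has fluctuations of constant order. Our statistic examines the spectrum at all scales between $d^{-2}$ and $1$, near both endpoints.

The gain of $\sqrt d$ has a simple source. The gradient of a monotone function is positive semidefinite, so its Frobenius norm is at most its trace. The Frobenius norm controls the dependence on the eigenvectors, with a factor $d^{-1/2}$. The trace measures the dependence on the eigenvalues. Most of the proof is spent making this work near the boundary of $\mathcal M_d$, where nearly all its volume lies.

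We use several known tools: loop equations for eigenvalue ensembles [12], the FKG inequality for totally positive densities [13], and the Maurey–Pisier rotation argument [16]. Exploiting convexity on the chamber of ordered eigenvalues, and adding a quadratic term to strengthen it, are established methods in random matrix theory [6, 8].

## 2 Warm-up: Testing on an arbitrary order interval.

Both of our testers come from inequalities of the form (1.1).

**Definition 4.** *A bounded function $\phi$ on $K$ with $\mathbf E\phi=0$ is a* witness *if $\mathbf E|f-\mathbf Ef|\le\mathbf E[f\phi]$ for every integrable monotone $f$.*

It suffices to check this for $f$ that are smooth and monotone in a neighborhood of $K$. Indeed, composing $f$ with a slight contraction towards the center of $K$ and then mollifying preserves monotonicity and approximates $f$ in $L_1$. We will also use that $\mathbf E|f-\mathbf Ef|\le2\mathbf E|f-c|$ for every constant $c$.

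> **Testing uniformity ($\phi$):**
> - Draw $q=\lceil3\|\phi\|_\infty^2/\varepsilon^2\rceil$ samples $x_1,\dots,x_q$.
> - If $\frac1q\sum_j\phi(x_j)\ge\varepsilon$ then **Reject**, else **Accept**.

**Lemma 2.1.** *If $\phi$ is a witness, this tester errs with probability at most $\frac13$.*

*Proof.* The mean of $\phi$ is $0$ under the uniform distribution and at least $2\varepsilon$ under an $\varepsilon$-far monotone one. Hoeffding's inequality bounds the error by $\exp(-3/2)$. □

Let $\|v\|=\min\{t:-te\preceq v\preceq te\}$. In this norm $K$ is the ball of radius $\frac12$ around $e/2$. Put $\sigma(x)=\operatorname{sgn}(\|x\|-\|e-x\|)$.

**Theorem 2.1.** *On every order interval in $\mathbb R^n$, the function $(6n+8)\sigma$ is a witness. Hence $q(K,\varepsilon)=\mathcal O(n^2/\varepsilon^2)$.*

*Proof.* The symmetry $x\mapsto e-x$ gives $\mathbf E\sigma=0$. Let $a(x)=\max\{t:te\preceq x\}$ and $b(x)=a(e-x)$. On $K$ we have $\|x\|=1-b(x)$ and $\|e-x\|=1-a(x)$, so $\sigma=\operatorname{sgn}(a-b)$. The function
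$$m(x)=\min(a(x),b(x))=\tfrac12-\|x-e/2\|$$
is concave and vanishes on $\partial K$. Since $\partial_ea=1$ and $\partial_eb=-1$, we have $\partial_em=-\sigma$ almost everywhere.

Let $f$ be smooth and monotone. Integration by parts along chords parallel to $e$ gives
$$\Delta:=\mathbf E[f\sigma]=\mathbf E[m\,\partial_ef].$$
Also, since $\|v\|e\pm v\in\mathcal C$,
$$|\partial_vf|\le\|v\|\,\partial_ef\qquad\text{for all }v. \tag{2.1}$$

We first bound the variation of $f$ with weight $m$. This is a standard isoperimetric estimate (cf. [5, 11]), whose proof we include. Let $\pi$ be the probability measure on $K$ with density proportional to $m$. It is log-concave. Let $c$ be a $\pi$-median of $f$, let $g$ be $(f-c)_+$ or $(c-f)_+$, and for $0<t<1$ put
$$g_t(x)=\max\{g(y):y\in K,\ \|y-x\|\le t\}.$$
For $r>0$, the set $A=\{g>r\}$ has $\pi(A)\le\frac12$. Since $K$ has diameter $1$, we have $(1-t)A+tK\subseteq\{g_t>r\}$. By log-concavity,
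$$\pi(g_t>r)\ge\pi(A)^{1-t}\ge2^t\pi(A).$$
Thus $\mathbf E_\pi g_t\ge2^t\,\mathbf E_\pi g$. Let $t\to0$, use (2.1), and add the results for the two choices of $g$. As $\nabla f=0$ almost everywhere on $\{f=c\}$, we obtain
$$\ln2\cdot\mathbf E[m|f-c|]\le\Delta .$$

To remove the weight, let $u=|f-c|$ and $z=x-e/2$. The Lipschitz vector field $muz$ vanishes on $\partial K$, so its divergence has mean zero. Since $\partial_zm=m-\frac12$ and $|\partial_zu|\le\frac12\partial_ef$, this gives
$$\tfrac12\mathbf Eu=(n+1)\mathbf E[mu]+\mathbf E[m\,\partial_zu]\le\Big(\frac{n+1}{\ln2}+\frac12\Big)\Delta .$$
Therefore $\mathbf E|f-\mathbf Ef|\le2\mathbf Eu\le(6n+8)\Delta$. □

### 2.1 Lower bound.

We use the usual second moment method (see, e.g., [15]).

**Lemma 2.2.** *Let $0<\delta\le1$. Let $g_\xi$ be functions on a convex body, indexed by a random $\xi$, with $|g_\xi|\le1$ and $\mathbf Eg_\xi=0$. Put $\rho(\xi,\xi')=\mathbf E[g_\xi g_{\xi'}]$. Suppose that for independent $\xi,\xi'$,*
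$$\mathbf E_{\xi,\xi'}\exp(q\delta^2\rho)\le\tfrac43 .$$
*Then no tester with $q$ samples distinguishes the uniform density from all the densities $1+\delta g_\xi$.*

*Proof.* The likelihood ratio of the mixture of the $q$-sample laws has second moment $\mathbf E_{\xi,\xi'}(1+\delta^2\rho)^q\le\frac43$. So the mixture is within total variation distance $\frac12\sqrt{1/3}<\frac13$ of the law of $q$ uniform samples. □

Let $\mathcal P_n=\{(t,y)\in\mathbb R\times\mathbb R^{n-1}:|t|+\|y\|_\infty\le1\}$. This is the interval between $(-1,0)$ and $(1,0)$ for the cone $\{t\ge\|y\|_\infty\}$.

**Theorem 2.2.** *For $n\ge32$ and $\varepsilon\le\frac1{10}$, we have $q(\mathcal P_n,\varepsilon)=\Omega(n^2/(\varepsilon^2\log^2n))$.*

*Proof.* For a uniform point, $|t|$ has density $n(1-|t|)^{n-1}$, and $y=(1-|t|)u$ with $u$ uniform in $[-1,1]^{n-1}$ and independent of $t$. In particular $\mathbf Et^2\le2/n^2$.

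Let $\ell=\lceil4\log_2n\rceil+1\le n-1$, and let $\xi:\{\pm1\}^\ell\to\{\pm1\}$ be a uniformly random odd function. Put
$$\tau=\xi(\operatorname{sgn}y_1,\dots,\operatorname{sgn}y_\ell),\qquad r=\min_{i\le\ell}|y_i|,\qquad g_\xi=\operatorname{clip}\big(\ell(t+\tau r)\big),$$
where clip truncates to $[-1,1]$. The function $\tau r$ is continuous, and is $1$-Lipschitz for $\|\cdot\|_\infty$ on each orthant, hence everywhere. So $g_\xi$ is monotone. It is odd, so its mean is zero.

Given $|t|$ and $y$, the signs of $t$ and $\tau$ agree with probability $\frac12$. Hence
$$\mathbf E|g_\xi|\ge\tfrac12\mathbf E\min(1,\ell r)\ge\frac12\cdot\frac n{n+1}\int_0^1(1-x/\ell)^\ell\,dx\ge\frac15 .$$
With $\delta=10\varepsilon$, every density $1+\delta g_\xi$ is therefore $\varepsilon$-far from uniform.

Write $g_\xi=b_0+\tau b_1$, where $b_0$ and $b_1$ are half the sum and half the difference of $\operatorname{clip}(\ell(t\pm r))$. Then $|b_0|\le\ell|t|$ and $|b_1|\le1$, and the pair $(b_0,b_1)$ is independent of the signs of $y$. Thus
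$$\rho=\mathbf Eb_0^2+\mathbf Eb_1^2\cdot\mathbf E[\tau\tau'].$$
As a function of $\xi,\xi'$, the last factor is an average of $2^{\ell-1}\ge n^4$ independent signs. Consequently
$$\mathbf E_{\xi,\xi'}\exp(q\delta^2\rho)\le\exp\Big(\frac{2q\delta^2\ell^2}{n^2}+\frac{q^2\delta^4}{2n^4}\Big),$$
which is below $\frac43$ when $q\delta^2\le n^2/(10\ell^2)$. □

The order $n$ of the witness in Theorem 2.1 is optimal without a logarithmic loss. Applying Definition 4 to $t\pm y_1$ on $\mathcal P_n$ and averaging gives $\mathbf E[t\phi]\ge\mathbf E|y_1|=\frac n2\mathbf E|t|$. So every witness on $\mathcal P_n$ has $\|\phi\|_\infty\ge n/2$.

## 3 Testing uniformity on the matrix cube.

By Weyl's integration formula, a uniform matrix in $\mathcal M_d$ has the law of $U\operatorname{diag}(\lambda)U^{\mathsf T}$. Here $U$ is Haar distributed in $SO(d)$, and $\lambda$ is independent of $U$ with law $\nu$, whose density is proportional to
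$$\prod_{i<j}(\lambda_j-\lambda_i)\qquad\text{on}\qquad W=\{0<\lambda_1<\dots<\lambda_d<1\}.$$

The following is the matrix counterpart of (1.1). It is proved in Section 4.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For every $d$ there is a function $\phi$ of the eigenvalues, with $|\phi|\le27$ and $\mathbf E\phi=0$, such that every integrable monotone $f$ on $\mathcal M_d$ satisfies*
$$\mathbf E|f-\mathbf Ef|\le C_0\sqrt d\;\mathbf E[f\phi].$$

The function $\phi$ is defined in (4.7). Given the eigenvalues, it can be evaluated with $\mathcal O(d\log(2d))$ arithmetic operations.

**Theorem 3.2.** *Uniformity of a monotone distribution on $\mathcal M_d$ can be tested from the eigenvalues of $\mathcal O(d/\varepsilon^2)$ samples.*

*Proof.* Apply Lemma 2.1 to the witness $C_0\sqrt d\,\phi$. □

### 3.1 Lower bound.

Reading the eigenvectors as well saves at most a constant factor.

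**Theorem 3.3.** *For all $d$ and $\varepsilon\le\frac12$, we have $q(\mathcal M_d,\varepsilon)=\Omega(d/\varepsilon^2)$.*

*Proof.* For a uniformly random unit vector $v$, let $g_v(X)=\operatorname{sgn}(v^{\mathsf T}Xv-\frac12)$. This function is monotone and has mean zero, and $1+2\varepsilon g_v$ is $\varepsilon$-far from uniform. We claim that for almost all $v,v'$,
$$\rho(v,v')\le\langle v,v'\rangle^2+\mathcal O(1/d). \tag{3.1}$$
Since $\rho\le1$, we may assume that $d$ is large.

Expand the even function $v\mapsto g_v(X)$ in spherical harmonics. Let $c_k$ be the squared norm of its part of degree $k$, averaged over $X$. Then $\sum_k c_k=1$ and $c_1=0$. Rotation invariance and the Funk–Hecke formula give $\rho=\sum_kc_kP_k(\langle v,v'\rangle)$, where
$$P_k(t)=\mathbf E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^k$$
and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$ (see [3, Chapter 2]). For $k\ge2$ this gives $|P_k(t)|\le t^2+\frac1{d-1}$. It remains to bound $c_0=\mathbf E_X(\mathbf E_vg_v)^2$.

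Put $y_i=2\lambda_i-1\in[-1,1]$. For fixed $X$, the value $g_v(X)$ has the law of $\operatorname{sgn}\sum_iy_i\eta_i^2$, with independent standard Gaussians $\eta_i$. The Berry–Esseen theorem yields
$$|\mathbf E_vg_v|\lesssim\frac{1+|\sum_iy_i|}{\|y\|_2}.$$
Lemma 4.1 below gives $\mathbf E(\sum_iy_i)^2\le1$. Lemma 4.2, with its constant $L$ and $i=\lfloor d/(2\sqrt L)\rfloor$, gives $\lambda_i\le\frac14$ except with probability $\mathcal O(d^{-2})$. When $\lambda_i\le\frac14$ we have $\|y\|_2^2\ge i/4\gtrsim d$. So $c_0=\mathcal O(1/d)$, which proves (3.1).

Finally, $\mathbf E\langle v,v'\rangle^{2k}\le(2k-1)!!/d^k$. With $a=4q\varepsilon^2<d/2$, we get
$$\mathbf E_{v,v'}\exp(a\rho)\le(1-2a/d)^{-1/2}\exp(\mathcal O(a/d)).$$
This is at most $\frac43$ when $a/d$ is below a small constant, and Lemma 2.2 applies. □

## 4 Key technical lemmas and the proof of Theorem 3.1.

We first control the dependence of $f$ on the eigenvalues, and then its dependence on the eigenvectors.

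In Sections 4.1–4.3, expectations are over $\lambda\sim\nu$, and monotonicity on $W$ is coordinatewise. Smooth functions are smooth up to the boundary. The reflection $\tilde\lambda_i=1-\lambda_{d+1-i}$ preserves $\nu$ and reverses the order. We write $\tilde h(\lambda)=h(\tilde\lambda)$. Recall that $d^2/2\le n\le d^2$.

### 4.1 Locating the eigenvalues.

Let $v$ be smooth on $[0,1]$ with $v(0)=v(1)=0$. For smooth $h$, integration by parts gives
$$\mathbf E\sum_iv(\lambda_i)\partial_ih=-\mathbf E\Big[h\Big(\sum_iv'(\lambda_i)+\sum_{i<j}\frac{v(\lambda_j)-v(\lambda_i)}{\lambda_j-\lambda_i}\Big)\Big]. \tag{4.1}$$
There are no boundary terms, since on each facet of $W$ either the density or the normal component of the field vanishes.

For $0<s\le1$ define
$$v_s(x)=\frac{x(1-x)}{x+s}=1+s-x-\frac{s(1+s)}{x+s},\qquad D_s=\sum_iv_s(\lambda_i)\partial_i .$$
With $r_i=1/(\lambda_i+s)$, put
$$M_s=\sum_ir_i,\qquad Q_s=\frac{s(1+s)}n\sum_{i\le j}r_ir_j,\qquad Z_s=\sqrt{ns}\,(1-Q_s).$$
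The function $Z_s$ is monotone, and
$$\frac{sM_s^2}{2d^2}\le Q_s\le\frac{4sM_s^2}{d^2}. \tag{4.2}$$

**Lemma 4.1.** *For every smooth $h$,*
$$\mathbf E[D_sh]=\sqrt{n/s}\;\mathbf E[hZ_s]. \tag{4.3}$$
*Moreover:*

*(a) $0\le-D_sQ_s\le Q_s/(2s)$;*

*(b) $\mathbf EQ_s=1$, $\operatorname{Var}Q_s\le1/(d^2s)$ and $\mathbf EZ_s^2\le\frac12$;*

*(c) $\mathbf E\big(\sum_i(2\lambda_i-1)\big)^2\le1$.*

*Proof.* For $v=v_s$, the inner parenthesis in (4.1) equals $n(Q_s-1)$. This is (4.3).

Part (a) follows from $D_sr_i=-v_s(\lambda_i)r_i^2$ and $0\le v_s(\lambda_i)r_i\le1/(4s)$.

Taking $h=1$ in (4.3) gives $\mathbf EQ_s=1$. Taking $h=1-Q_s$ gives $n\operatorname{Var}Q_s=\mathbf E[-D_sQ_s]\le1/(2s)$. This proves (b).

For (c), take $v(x)=x(1-x)$ and $h=\sum_i(2\lambda_i-1)$. The inner parenthesis in (4.1) is $-\frac{d+1}2h$, so $\frac{d+1}2\mathbf Eh^2=2\mathbf E\sum_iv(\lambda_i)\le\frac d2$. □

Fix $L=2^{17}$ and $\gamma_i=(i/d)^2$. Define the convex, reflection-invariant set
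$$\Omega=\{\lambda\in W:\ \lambda_i,\tilde\lambda_i\in[\gamma_i/L,\,L\gamma_i]\text{ for all }i\}.$$

**Lemma 4.2.** *For every $i$,*
$$\nu(\lambda_i<\gamma_i/L)\le\frac{256}{Li^2}\qquad\text{and}\qquad\nu(\lambda_i>L\gamma_i)\le\frac{1025}{Li^2}.$$
*Consequently $\nu(\Omega)\ge\frac{15}{16}$.*

*Proof.* If $\lambda_i<s:=\gamma_i/L$, then $M_s\ge i/(2s)$. By (4.2), $Q_s\ge L/8\ge1+L/16$. Chebyshev's inequality gives the first bound.

Now suppose $\lambda_i>t:=L\gamma_i$, so that $t<1$, and put $s=t/256$. For $j\ge i$ we have $1/(\lambda_j+s)\le2/(\lambda_j+t)$, and hence
$$M_s\le i/s+2M_t .$$
If $Q_t\le2$ and $Q_s\ge\frac12$, then (4.2) gives $M_t\le2d/\sqrt t$ and $M_s\ge5d/\sqrt t$. It follows that $i/s\ge d/\sqrt t$, that is, $256\ge\sqrt L$, which is false. So $Q_t>2$ or $Q_s<\frac12$. This has probability at most
$$\frac1{d^2t}+\frac4{d^2s}=\frac{1025}{Li^2}.$$
A union bound gives $1-\nu(\Omega)\le2\cdot\frac{1281}L\cdot\frac{\pi^2}6<\frac1{16}$. □

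### 4.2 A Poincaré inequality for the eigenvalues.

Put
$$w_i=\frac{\min(i,d+1-i)^{3/2}}{d^2},\qquad|\nabla h|_w=\Big(\sum_iw_i^2(\partial_ih)^2\Big)^{1/2}.$$

**Lemma 4.3.** *If $g$ is Lipschitz on $\Omega$ and $0$ is a median of $g$ under $\nu(\cdot\mid\Omega)$, then $\mathbf E[1_\Omega|g|]\lesssim\mathbf E[1_\Omega|\nabla g|_w]$.*

*Proof.* We use the following known fact. If a probability measure on a convex set has density proportional to $\exp(-H)$ with $\nabla^2H\succeq\kappa I$, then under this measure
$$\mathbf E|g-\mathbf Eg|\le\sqrt{\pi/(2\kappa)}\;\mathbf E\|\nabla g\|_2 .$$
This is the Gaussian $L_1$ Poincaré inequality [16] combined with Caffarelli's contraction theorem [7].

Take
$$H=-\sum_{i<j}\ln(\lambda_j-\lambda_i)+\frac{d^4}{2L^2}(\lambda_1^2+\tilde\lambda_1^2).$$
On $\Omega$ the last term lies in $[0,1]$. So the probability measure on $\Omega$ defined by $H$ is within a factor $3$ of $\nu(\cdot\mid\Omega)$. Since $\lambda_j-\lambda_i\le L\gamma_j$ on $\Omega$,
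$$u^{\mathsf T}(\nabla^2H)u\ge\frac{d^4}{L^2}\Big(u_1^2+\sum_{i<j}\frac{(u_j-u_i)^2}{j^4}\Big).$$
Now use $(u_j-u_i)^2\ge\frac14u_j^2-\frac13u_i^2$ and $\sum_{j>i}j^{-4}\le1/(3i^3)$. Inside the parenthesis, $u_1^2$ gets a coefficient of at least $\frac89$. For $j\ge2$, the coefficient of $u_j^2$ is at least
$$\frac{j-1}{4j^4}-\frac1{9j^3}\ge\frac1{72j^3}.$$
Averaging this estimate with its reflection gives
$$u^{\mathsf T}(\nabla^2H)u\ge\frac1{144L^2}\sum_j\frac{u_j^2}{w_j^2}.$$
Apply the quoted fact in the coordinates $\lambda_j/w_j$, and transfer it to $\nu(\cdot\mid\Omega)$. The lemma follows because a median minimizes the mean absolute deviation. □

To obtain a bounded witness we will cut off large values of the $Z_s$. Let
$$\mathcal S=\{4^{-j}:j\ge0,\ 2^j\le d\},\qquad Y=\max_{s\in\mathcal S}\,s^{1/8}\max(|Z_s|,|\tilde Z_s|).$$

**Lemma 4.4.** *We have $\mathbf EY^2\le4$, and $|\nabla Y|_w\lesssim1$ almost everywhere on $\Omega$.*

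*Proof.* By Lemma 4.1(b), $\mathbf EY^2\le\sum_{s\in\mathcal S}s^{1/4}\le4$.

For the gradient, by reflection it suffices to bound $|\nabla Z_s|_w$. Put $k=d\sqrt s$. On $\Omega$ we have $r_i\le Ld^2/(i^2+k^2)$, and so $M_s\lesssim d^2/k$. Therefore
$$0\le\partial_iZ_s=\frac{s^{3/2}(1+s)}{\sqrt n}\,r_i^2(M_s+r_i)\lesssim\frac{k^2d^2}{(i^2+k^2)^2}.$$
Since $w_i\le i^{3/2}/d^2$,
$$|\nabla Z_s|_w^2\lesssim\sum_{i\ge1}\frac{k^4i^3}{(i^2+k^2)^4}\le\sum_{i\ge1}\frac k{i^2+k^2}\le\frac\pi2 .\qquad\square$$

Let $R\ge8$ be an absolute constant, to be fixed in the next proof. Let $B_+\subseteq W$ be the set where, for some $i$ or some $s\in\mathcal S$, at least one of the following holds:
$$\lambda_i>L\gamma_i,\qquad\tilde\lambda_i<\gamma_i/L,\qquad s^{1/8}Z_s>R,\qquad s^{1/8}\tilde Z_s<-R .$$
Let $B_-$ be its reflection. The set $B_+$ is closed upwards in $W$, and $B_-$ is closed downwards. The complement of their union is $\Omega_0=\Omega\cap\{Y\le R\}$. Lemmas 4.2 and 4.4 give $\nu(\Omega_0)\ge\frac78$, so $\nu(B_+)=\nu(B_-)\le\frac18$. Define
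$$\beta=1_{B_+}-1_{B_-},\qquad\Omega_1=\Omega\cap\{Y\le2R\},\qquad J(h)=\mathbf E\Big[1_{\Omega_1}\sum_iw_i\partial_ih\Big].$$

**Lemma 4.5.** *If $R$ is a sufficiently large absolute constant, then every smooth monotone $h$ satisfies $\mathbf E[h\beta]\ge0$ and*
$$\mathbf E|h-\mathbf Eh|\lesssim J(h)+\mathbf E[h\beta].$$

*Proof.* Let $c$ be a median of $h$ under $\nu(\cdot\mid\Omega)$, and let $\theta=\min(1,\max(0,2-Y/R))$. Then $0$ is a median of $(h-c)\theta$. Monotonicity gives $|\nabla h|_w\le\sum_iw_i\partial_ih$. By Lemmas 4.3 and 4.4,
$$\mathbf E[1_{\Omega_0}|h-c|]\le C_1J(h)+\frac{C_2}R\,\mathbf E|h-c|, \tag{4.4}$$
where $C_1$ and $C_2$ are absolute and do not depend on $R$. Fix $R=\max(8,4C_2)$.

Outside $\Omega_0$ we use the FKG inequality in the form of [13]: if a density $p$ on a product of intervals satisfies $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$, then bounded monotone functions have nonnegative covariance. Each factor $(\lambda_j-\lambda_i)_+$ satisfies this condition, being a log-concave function of a difference. So does their product. Bounded monotone functions on $W$ extend monotonically to $(0,1)^d$, so the inequality applies to them. In particular $\mathbf E[h\beta]\ge0$.

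Write $h_+=(h-c)_+$ and $h_-=(c-h)_+$. We have the identity
$$|h-c|(1_{B_+}+1_{B_-})=(h-c)\beta+2h_+1_{B_-}+2h_-1_{B_+}.$$
By FKG, $\mathbf E[h_\pm1_{B_\mp}]\le\frac18\mathbf Eh_\pm$. Since $\mathbf E\beta=0$,
$$\mathbf E[1_{W\setminus\Omega_0}|h-c|]\le\mathbf E[h\beta]+\tfrac14\mathbf E|h-c|. \tag{4.5}$$
Adding (4.4) and (4.5) gives $\frac12\mathbf E|h-c|\le C_1J(h)+\mathbf E[h\beta]$. □

### 4.3 The statistic.

For $s\in\mathcal S$ let
$$\chi_s=\frac1{1+s^{1/4}Z_s^2},\qquad\psi_s=\chi_sZ_s-\sqrt{s/n}\,D_s\chi_s ,$$
and put $\psi=\sum_{s\in\mathcal S}s^{1/4}\psi_s$.

**Lemma 4.6.** *We have $\mathbf E\psi=0$ and $|\psi|\le13$. Every smooth monotone $h$ satisfies*
$$J(h)\lesssim\sqrt d\;\mathbf E[h(\psi-\tilde\psi)].$$

*Proof.* By Lemma 4.1(a) and $ns\ge\frac12$,
$$0\le\sqrt{s/n}\,D_sZ_s\le Q_s/2\le(1+\sqrt2|Z_s|)/2 .$$
With $z=s^{1/8}|Z_s|$, it follows that
$$|\psi_s|\le s^{-1/8}\frac z{1+z^2}+\frac{z+\sqrt2z^2}{(1+z^2)^2}\le2s^{-1/8}.$$
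Hence $|\psi|\le2\sum_{s\in\mathcal S}s^{1/8}\le13$.

Applying (4.3) to $\chi_sh$ gives $\mathbf E[\chi_sD_sh]=\sqrt{n/s}\,\mathbf E[h\psi_s]$. Thus
$$\sqrt n\,\mathbf E[h\psi]=\sum_{s\in\mathcal S}\sum_i s^{3/4}\,\mathbf E[\chi_s\,v_s(\lambda_i)\,\partial_ih]. \tag{4.6}$$
The choice $h=1$ shows that $\mathbf E\psi=0$. For monotone $h$, every integrand on the right is nonnegative.

For each $i\le(d+1)/2$, keep only the scale $s\in\mathcal S$ with $\gamma_i\le s<4\gamma_i$. It satisfies $s^{3/4}\ge\sqrt d\,w_i$. On $\Omega_1$ we have
$$\chi_s\ge\frac1{1+4R^2},\qquad\frac{\lambda_i}{\lambda_i+s}\ge\frac1{1+4L},\qquad1-\lambda_i=\tilde\lambda_{d+1-i}\ge\frac1{4L}.$$
Since $\sqrt n\le d$, equation (4.6) yields
$$\sum_{i\le(d+1)/2}w_i\,\mathbf E[1_{\Omega_1}\partial_ih]\lesssim\sqrt d\,\mathbf E[h\psi].$$
The same inequality for the monotone function $-\tilde h$ bounds the sum over $i\ge(d+1)/2$ by a constant times $-\sqrt d\,\mathbf E[h\tilde\psi]$. Add the two. □

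The statistic of Theorem 3.1 is
$$\phi=\psi-\tilde\psi+\beta . \tag{4.7}$$
It has mean zero and $|\phi|\le27$. For smooth monotone $h$, both $\mathbf E[h(\psi-\tilde\psi)]$ and $\mathbf E[h\beta]$ are nonnegative. Lemmas 4.5 and 4.6 therefore give
$$\mathbf E|h-\mathbf Eh|+J(h)\lesssim\sqrt d\;\mathbf E[h\phi]. \tag{4.8}$$

### 4.4 The eigenvectors.

Let $f$ be smooth and monotone near $\mathcal M_d$. Write $\Lambda=\operatorname{diag}(\lambda)$ and
$$F(U,\lambda)=f(U\Lambda U^{\mathsf T}),\qquad G=U^{\mathsf T}\,\nabla f(U\Lambda U^{\mathsf T})\,U,$$
where the gradient refers to the trace inner product. Monotonicity gives $G\succeq0$. Also $G_{ii}=\partial F/\partial\lambda_i$.

**Lemma 4.7.** *For every $\lambda\in\Omega$ and independent Haar matrices $U,U'$,*
$$\mathbf E_{U,U'}|F(U,\lambda)-F(U',\lambda)|\lesssim\sum_iw_i\,\mathbf E_UG_{ii}.$$

*Proof.* We suppress $\lambda$. For $O\in SO(d)$ let $N(O)=\mathbf E_U|F(UO)-F(U)|$. Invariance of Haar measure gives $N(OO')\le N(O)+N(O')$. For $T\subseteq[d]$, let $SO(T)$ be the group of rotations of the coordinates in $T$, and put
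$$\omega(T)=\sup_{O\in SO(T)}N(O).$$
It suffices to bound $\omega([d])$.

*Step 1: one block.* We claim that if $|T|\ge2$ and the $\lambda_i$ with $i\in T$ lie in an interval of length $\ell$, then
$$\omega(T)\lesssim\frac\ell{\sqrt{|T|}}\sum_{i\in T}\mathbf E_UG_{ii}. \tag{4.9}$$

Any fixed element of $SO(T)$ is a product of two Haar distributed elements. So $\omega(T)\le2\mathbf E_ON(O)$ for Haar $O\in SO(T)$.

Choose an antisymmetric logarithm of $O$, supported on $T\times T$, with operator norm at most $\pi$. Conjugate it by an independent Haar orthogonal matrix of $\mathbb R^T$, and call the result $A$. Then $\exp(A)$ is Haar in $SO(T)$. The law of $A$ is invariant under sign changes and permutations of the coordinates in $T$. Hence the entries $A_{ij}$ with $i<j$ in $T$ are orthogonal in $L_2$ and have equal second moments. Since $\|A\|_F^2\le\pi^2|T|$, these moments are at most $\pi^2/(|T|-1)$.

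We have
$$\frac d{dt}F(U\exp(tA))=2\sum_{i<j}A_{ij}(\lambda_j-\lambda_i)\,G_{ij}(U\exp(tA)).$$
For each $t$, the matrix $U\exp(tA)$ is Haar and independent of $A$. Integrate over $t\in[0,1]$ and apply Cauchy–Schwarz in $A$. This gives
$$\mathbf E_ON(O)\le\frac{2\pi\ell}{\sqrt{|T|-1}}\,\mathbf E_U\|G_T\|_F ,$$
where $G_T$ is the principal submatrix on $T$. Since $G_T\succeq0$, we have $\|G_T\|_F\le\operatorname{tr}G_T$. This proves (4.9).

*Step 2: joining two blocks.* We claim that
$$\omega(S\cup T)\le\omega(S)+2\omega(T)\qquad\text{if }|S\setminus T|\le|S\cap T|. \tag{4.10}$$

We may assume $S\not\subseteq T$. Let $O\in SO(S\cup T)$, and consider its columns indexed by $S\setminus T$. Their projections to $\mathbb R^T$ span a space of dimension at most $|S\cap T|$. Some $O_1\in SO(T)$ maps this space into $\mathbb R^{S\cap T}$.

The corresponding columns of $O_1O$ are then orthonormal vectors in $\mathbb R^S$, and there are fewer than $|S|$ of them. So some $O_2\in SO(S)$ maps each of them to the basis vector with the same index. Then $O_2O_1O\in SO(T)$. Subadditivity of $N$ gives (4.10).

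*Step 3: all scales.* For $2\le k\le d$, let $T_k=\{i:k/4<i\le k\}$. Apply (4.10) with $S=[\lceil k/2\rceil]$ and $T=T_k$, and then (4.9) with $\ell=L\gamma_k$. For an absolute constant $C$ we get
$$\omega([k])\le\omega([\lceil k/2\rceil])+C\sum_{i\in T_k}\frac{i^{3/2}}{d^2}\,\mathbf E_UG_{ii}.$$
Iterate down to $\omega([1])=0$. Each index belongs to a bounded number of the sets $T_k$ that occur, so
$$\omega([k])\lesssim\sum_{i\le k}\frac{i^{3/2}}{d^2}\,\mathbf E_UG_{ii}.$$

Take $k=\lceil2d/3\rceil$. For $i\le k$ we have $d+1-i\ge i/3$. Hence $\omega([k])\lesssim\sum_iw_i\mathbf E_UG_{ii}$. The same argument from the other end of the spectrum, using $\tilde\lambda_i\le L\gamma_i$, gives the same bound for $\omega(\{d+1-k,\dots,d\})$. Since $d-k\le2k-d$, one more application of (4.10) bounds $\omega([d])$. □

**Proof of Theorem 3.1.** We may assume that $f$ is smooth. Let $\Delta=\mathbf E[f\phi]$ and $g(U)=\mathbf E_\lambda F(U,\lambda)$. For each $U$, the function $F(U,\cdot)$ is monotone. Averaging (4.8) over $U$ gives
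$$\mathbf E|F-g|+\mathbf E_UJ(F(U,\cdot))\lesssim\sqrt d\,\Delta .$$
By Lemma 4.7,
$$\mathbf E\big[1_{\Omega_1}(\lambda)\,|F(U,\lambda)-F(U',\lambda)|\big]\lesssim\mathbf E_UJ(F(U,\cdot))\lesssim\sqrt d\,\Delta .$$
Since $\nu(\Omega_1)\ge\frac78$, the triangle inequality gives
$$\tfrac78\,\mathbf E|g(U)-g(U')|\le2\,\mathbf E|F-g|+\mathbf E\big[1_{\Omega_1}|F(U,\lambda)-F(U',\lambda)|\big]\lesssim\sqrt d\,\Delta .$$
Finally,
$$\mathbf E|f-\mathbf Ef|\le\mathbf E|F-g|+\mathbf E|g(U)-g(U')|\lesssim\sqrt d\,\Delta .\qquad\square$$

## 5 Extension to intermediate exponents.

A product of order intervals is an order interval for the product cone. This lets us combine the two examples.

**Theorem 5.1.** *For every $\alpha\in[\frac12,2]$ there are order intervals $K$ of arbitrarily large dimension $n$ such that, for all $\varepsilon\le\frac1{10}$,*
$$\frac{n^\alpha}{\varepsilon^2\log^2n}\;\lesssim\;q(K,\varepsilon)\;\lesssim\;\frac{n^\alpha}{\varepsilon^2}.$$

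*Proof.* If $\phi_1,\phi_2$ are witnesses on $K_1,K_2$, then $\phi_1(x)+\phi_2(y)$ is a witness on $K_1\times K_2$. Indeed, for smooth monotone $f$, the function $g(y)=\mathbf E_xf(x,y)$ is monotone. So
$$\mathbf E|f-\mathbf Ef|\le\mathbf E|f-g|+\mathbf E|g-\mathbf Eg|\le\mathbf E[f\phi_1]+\mathbf E[f\phi_2].$$
Also $q(K_1\times K_2,\varepsilon)\ge q(K_2,\varepsilon)$, because one can attach an independent uniform point of $K_1$ to each sample from $K_2$.

Take $K=\mathcal M_d\times\mathcal P_k$ with $k=\lceil d^\alpha\rceil$ and $d$ large. Then $n=\Theta(d^2)$ and $k^2=\Theta(n^\alpha)$. By Theorems 2.1 and 3.1, $K$ has a witness bounded by $\mathcal O(\sqrt d+k)=\mathcal O(k)$. Lemma 2.1 gives the upper bound, and Theorem 2.2 gives the lower bound. □

## 6 Conclusions and final remarks.

Uniformity of monotone distributions is testable with polynomially many samples on every order interval, and the geometry of the cone determines the exponent. The orthant has exponent $1$, the cone over a cube has the largest possible exponent $2$, and the semidefinite cone has exponent $\frac12$.

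Two questions remain open. The bounds for the worst cone differ by a factor $\log^2n$. Also, we have no lower bound that grows with $n$ and holds for all cones. It would be interesting to know whether every $n$-dimensional order interval requires $n^{1/2-o(1)}$ samples for small fixed $\varepsilon$, which would make the exponent of the matrix cube the smallest possible.
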